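# BEST POSSIBLE RATE AND CONSTANT FOR KERNEL SELECTION

Claude

*Autonomous unpublished manuscript*

A kernel density estimator on the line is usually tuned through its bandwidth alone. This paper determines how well the data can choose the entire nonnegative kernel. The benchmark is the smallest mean integrated squared error (MISE) among all symmetric unimodal kernels, and the loss is the relative excess MISE of the selected kernel. Uniformly over all square integrable densities, the best possible order of the expected loss is $n^{-2/15}$. It is attained, with an absolute constant and for every $n\ge3$, by minimizing a slightly modified cross-validation criterion over all symmetric unimodal kernels. Near a fixed density of Sobolev smoothness greater than $17/4$ the order is $n^{-1}$, and the best constant is the one that Fan and Marron found for the bandwidth alone. A second, plug-in, selector attains this constant in its limiting distribution. At such a density every kernel of fixed shape, including the Epanechnikov kernel, has loss at least of order $n^{-4/5}$.

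*Key words and phrases.* Cross-validation, information bound, kernel density estimator, minimax rate, oracle inequality, unimodal kernel.

## 1. Introduction

A density estimator with a nonnegative, symmetric, unimodal kernel is a local average whose weights decrease with distance. Most kernel estimators in use are of this type. The usual practice is to fix the shape of the weights in advance and to let the data choose their scale.

The choice of scale is well understood. Least squares cross-validation, due to Rudemo (1982) and Bowman (1984), was shown by Stone (1984) to be asymptotically optimal at each bounded density. Hall and Marron (1991) obtained lower bounds on the rates of bandwidth selectors. Fan and Marron (1992) calculated the best constant at a smooth density $f$: the relative excess MISE cannot be made smaller than $2B^2(f)/n$, for an explicit functional $B$.

Two features of that bound prompt the present work. First, $B(f)$ does not involve the kernel, which suggests that it belongs to a larger problem in which the shape is also chosen. Second, $B(f)$ ranges from about 1.3 to 25.6 in Fan and Marron's examples, and it is undefined for rough densities. It therefore gives no guarantee to a user who knows nothing about $f$. We ask how closely the data can identify the best local average, of any shape, both with and without smoothness.

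There is earlier work on choosing more than a bandwidth. Lerasle, Magalhães and Reynaud-Bouret (2016) select from a finite list of kernels. Rigollet and Tsybakov (2007) aggregate finitely many estimators, and prove lower bounds for a least favorable list. The closest results are those of Rigollet (2006) and Dalelane (2005), who compete with the best signed kernel having a monotone Fourier transform. Dalelane does so by minimizing the cross-validation criterion over an infinite dimensional convex class, an idea we also use. That class neither contains ours nor is contained in it. All these oracle inequalities assume a bounded density and have additive remainders depending on the bound. We know of no earlier matching upper and lower bounds for the choice of a whole nonnegative kernel.

We give such bounds. The upper bound is purely multiplicative, has no logarithmic factor, and assumes only that the density is square integrable, which is needed for the MISE to be finite. The resulting minimax rate is $n^{-2/15}$. At smooth densities we show that the shape can be learned at no first order cost, so that $2B^2(f)$ is the best constant for the whole kernel as well.

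The results are stated in Section 2 and proved in Section 3.

## 2. Main results

Let $\mathcal D$ be the set of square integrable probability densities on the line, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$. Let $X_1,\dots,X_n$ be i.i.d. with density $f\in\mathcal D$. Absorbing the bandwidth into the kernel, put
$$\hat f_K(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad M_f(K)=E_f\|\hat f_K-f\|^2 .$$
Let $\mathcal U$ consist of the even $K\in\mathcal D$ that are nonincreasing and left continuous on $(0,\infty)$. Define
$$M^*(f)=\min_{K\in\mathcal U}M_f(K),\qquad \mathcal R_f(K)=\frac{M_f(K)}{M^*(f)}-1 .$$
A *kernel selector* is a statistic $\tilde K$ with values in $\mathcal D$. As in Fan and Marron (1992), $M_f(\tilde K)$ means the function $M_f$ evaluated at $\tilde K$.

Let $D_1\le D_2\le\cdots$ be the $\binom n2$ distances $|X_i-X_j|$, $i<j$. Put
$$\mathrm{CV}(K)=\|\hat f_K\|^2-\frac4{n(n-1)}\sum_jK(D_j\vee D_2).\tag{2.1}$$
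This is the usual criterion, except that the smallest distance is replaced by the second smallest. It is strictly convex, and by Lemma 1 it has a unique minimizer $\hat K$ in $\mathcal U$. No grid, pilot estimate or tuning constant is involved.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge3$ and every $f\in\mathcal D$,*
$$E_f\mathcal R_f(\hat K)\le Cn^{-2/15}\qquad\text{and}\qquad E_f\|\hat f_{\hat K}-f\|^2\le(1+Cn^{-2/15})M^*(f).$$

Thus the sample size needed to come within a given percentage of the best local average is bounded independently of the density. In particular, the guarantee holds against the optimal bandwidth of every standard nonnegative kernel at once. The order in the first inequality cannot be improved, even by selectors that give up symmetry and unimodality.

**Theorem 2.** *There is a constant $c>0$ such that, for all large $n$,*
$$\inf_{\tilde K}\ \sup_{f\in\mathcal D}E_f\mathcal R_f(\tilde K)\ge cn^{-2/15},$$
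*where the infimum is over all kernel selectors.*

We turn to smooth densities. Write $\varphi_G(t)=\int e^{itx}G(x)\,dx$ and $\theta_j(f)=\|f^{(j)}\|^2$. Fix $s>17/4$, let $\|f\|_{H^s}^2=\int(1+t^2)^s|\varphi_f(t)|^2dt$, and put
$$H_n(f,A)=\{g\in\mathcal D:\ \|\sqrt g-\sqrt f\|\le An^{-1/2},\ \|g\|_{H^s}\le\|f\|_{H^s}+1\}.$$
The constant of Fan and Marron is
$$B^2(f)=\frac{4\operatorname{Var}_f f^{(4)}(X_1)}{25\,\theta_2(f)^2}.$$

Let $k_b(y)=\frac34(1-y^2)_+\{1+b(1-5y^2)\}$, so that $k_0$ is the kernel of Epanechnikov (1969). For numbers $t_2,t_3$, define
$$K[t_2,t_3](x)=\frac1hk_{z/60}\Big(\frac xh\Big),\quad h_0=\Big(\frac{15}{nt_2}\Big)^{1/5},\quad z=\frac{h_0^2t_3}{t_2},\quad h=h_0\Big(1+\frac{13z}{420}\Big).\tag{2.2}$$
This kernel is in $\mathcal U$ when $t_2>0$ and $|z|\le1$. In all other cases we define $K[t_2,t_3]=k_0$. We estimate $\theta_2$ and $\theta_3$ by Fourier truncation, in the manner of Chiu (1991):
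$$\hat\theta_j=\frac1{2\pi n(n-1)}\sum_{i\ne l}\int_{-\Lambda}^{\Lambda}t^{2j}\cos\{t(X_i-X_l)\}\,dt,\qquad\Lambda=\frac{n^{1/9}}{\log n}.$$

**Theorem 3.** *Let $f\in\mathcal D$ have $\|f\|_{H^s}<\infty$, where $s>17/4$.*

(i) *With the infimum taken over all kernel selectors,*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde K}\sup_{g\in H_n(f,A)}nE_g\mathcal R_g(\tilde K)\ge2B^2(f).$$

(ii) *For fixed $A$, under any sequence $g_n\in H_n(f,A)$, the variable $n\mathcal R_{g_n}(K[\hat\theta_2,\hat\theta_3])$ converges in law to $2B^2(f)\chi_1^2$.*

(iii) *For every fixed $K\in\mathcal D$,*
$$\liminf_{n\to\infty}\ n^{4/5}\inf_{h>0}\mathcal R_f\big(h^{-1}K(\cdot/h)\big)>0 .$$

*All three statements remain true if the benchmark is the infimum of the MISE over all of $\mathcal D$.*

By (iii), the loss from fixing the shape is of larger order than the loss from estimating the bandwidth efficiently. The quartic term in (2.2) removes it.

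**Remark 1.** The exponent $2/15$ can be understood as follows. Positivity and unimodality of the kernel force the relative noise in (2.1) to be at most of order $\sigma=n^{-1/10}$, whatever $f$ may be. A monotone function observed at noise level $\sigma$ can be estimated with squared error $\sigma^{4/3}$.

**Remark 2.** In Theorem 1, unlike Theorem 3, the benchmark cannot be enlarged to $\mathcal D$. Let $F$ be an even Schwartz density with $\varphi_F$ supported in $(-\frac12,\frac12)$. The densities $f_l(x)=F(x)(1+\cos lx)$, $l=1,2,\dots$, are at mutual distance $\|F\|$. For any estimator $\tilde f$, the events $\{\|\tilde f-f_l\|<\|F\|/2\}$ are disjoint, and $P_{f_l}^n\le2^nP_F^n$. So the risk of $\tilde f$ at $f_l$ has lower limit at least $\|F\|^2/4$ as $l\to\infty$. On the other hand, let $\Phi_L$ be the Fejér polynomial with mean one. For large $l$ the kernel $h^{-1}F(x/h)\Phi_L(lx)$ has MISE $O(h^4+L^{-2}+L/(nh))$, which can be made $O(n^{-4/7})$.

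**Remark 3.** The lower bounds concern nonnegative kernels and the criterion $M_f(\tilde K)$. We do not claim that a single selector is optimal in both Theorem 1 and Theorem 3, and we have not evaluated the constant in Theorem 1.

## 3. Proofs

Lemmas 2–4 control the noise in (2.1). Lemmas 5–7 identify nearly optimal kernels for the densities used in Theorems 2 and 3. The constants $C,c>0$ may change from line to line. They are absolute in Lemmas 2–4 and in the proof of Theorem 1.

Let $r=r_f$ be the density of $X_1-X_2$. Then $\varphi_r=|\varphi_f|^2$ and $0\le r\le\|f\|^2$. Put
$$J(K)=nM_f(K)=n\|K*f-f\|^2+\|K\|^2-\|K*f\|^2,$$
$$N(G)^2=\|G\|^2+(n-1)\|G*f\|^2,\qquad\nabla_K=K+(n-1)K*r-nr .$$
Expanding the squares gives
$$J(K+G)-J(K)=2\langle\nabla_K,G\rangle+N(G)^2.\tag{3.1}$$

We use two classical facts, due to Khinchine and Wintner; see Dharmadhikari and Joag-dev (1988). Every $K\in\mathcal U$ is a mixture $\int u_a\,d\mu(a)$ of the uniform densities $u_a$ on $[-a,a]$. Also, $\mathcal U$ is closed under convolution. Note that $K(x)\le1/(2|x|)$ for $K\in\mathcal U$.

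**Lemma 1.** (a) *The functions $J$ and, almost surely, $\mathrm{CV}$ have unique minimizers $K^*$ and $\hat K$ in $\mathcal U$. For $K\in\mathcal U$,*
$$J(K)-J(K^*)\ge N(K-K^*)^2.\tag{3.2}$$

(b) *Suppose that $K_0\in\mathcal U$ and $\nabla_{K_0}=\lambda+p+e$, where $\lambda$ is constant, $p\ge0$, $pK_0=0$ and $e\in L_2$. Then, for $K\in\mathcal D$ and $\Delta=K-K_0$,*
$$J(K)-J(K_0)=N(\Delta)^2+2\langle p,K\rangle+2\langle e,\Delta\rangle\ge\tfrac12\|\Delta\|^2-2\|e\|^2.\tag{3.3}$$

*Proof.* Enlarge $\mathcal U$ by allowing mass less than one. The enlarged set is closed and convex in $L_2$, so $J$ has a unique minimizer on it.

For CV, the subtracted term is at most $1/D_2$, and $\|K\|^2\le n\|\hat f_K\|^2$. By Helly's theorem, a minimizing sequence has a pointwise convergent subsequence on $(0,\infty)$. By Fatou's lemma, the left continuous version of its limit is a minimizer. It is unique because the linear map $K\mapsto\hat f_K$ is injective, the empirical characteristic function having only isolated zeros.

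Suppose that one of these minimizers has mass $m<1$. As $a\to\infty$, the derivative in the direction $1_{[-a,a]}$ tends to $2n(m-1)$ for $J$, and to $2(m-1)$ for CV. This contradicts minimality, so both minimizers lie in $\mathcal U$.

Finally, (3.2) follows from (3.1) and $\langle\nabla_{K^*},K-K^*\rangle\ge0$, and (3.3) follows from (3.1) and $\int\Delta=0$. □

Theorem 1 is invariant under changes of scale. In Lemmas 2–4 we therefore rescale $f$ so that
$$J(K^*)=1.\tag{3.4}$$
Write
$$\sigma=n^{-1/10},\qquad \varepsilon=n^{-2/15},\qquad Q(K)^2=n\|K*f-f\|^2+\|K\|^2 .$$
The next lemma takes the place of all smoothness and boundedness assumptions.

**Lemma 2.** *Under* (3.4), *$1\le Q(K)^2\le CJ(K)$ for all $K\in\mathcal U$. Moreover,*
$$n\int\min(1,t^4)|\varphi_f|^2\le C,\qquad\|f\|^2+\int_{-1}^1|\varphi_f|\le C\sigma^2,\qquad K^*(0+)\le C.\tag{3.5}$$

*Proof.* Let $K=\int u_a\,d\mu$ and $h=1/(8\|K\|^2)$. Then $\mu(0,h]\le\int_{-h}^hK\le\frac12$. Since $1-x^{-1}\sin x\ge c\min(1,x^2)$, we have $1-\varphi_K(t)\ge c\min(1,h^2t^2)$. Hence
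$$\int\min(1,h^4t^4)|\varphi_f|^2\le C\|K*f-f\|^2.\tag{3.6}$$
Use $|\varphi_f|\le1$ on $|t|\le\|K\|^2$, and (3.6) elsewhere. This gives
$$\|K*f\|^2\le\|f\|^2\le\|K\|^2/\pi+C\|K*f-f\|^2 .$$
Since $n\|K*f-f\|^2\le J(K)$, it follows that $Q^2\le CJ$. Also $Q^2\ge J\ge1$.

For $K=K^*$ we now have $h\ge c$, so (3.6) gives the first part of (3.5). Split the integrals at $|t|=\sigma^2$, and use the Cauchy–Schwarz inequality for the second. This yields
$$2\pi\|f\|^2\le2\sigma^2+Cn^{-1}\sigma^{-8},\qquad\int_{-1}^1|\varphi_f|\le2\sigma^2+Cn^{-1/2}\sigma^{-3},$$
and both bounds are of order $\sigma^2$.

Lastly, suppose that $1\le\lambda<K^*(0+)$, and let $S$ be the density proportional to $(K^*-\lambda)_+$. It is even and supported in $[-\frac12,\frac12]$, so $\|S*f-f\|\le Cn^{-1/2}$ by the first part of (3.5). Put $G=K^*-S$. Then $\|G*f\|\le Cn^{-1/2}$, and $K^*+tG\in\mathcal U$ for small $t>0$. Therefore
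$$0\le\langle\nabla_{K^*},G\rangle=\langle K^*,G\rangle+\langle n(K^**f-f)-K^**f,\ G*f\rangle\le\|K^*\|^2-\lambda+C .$$
Thus $\lambda\le C$. □

For even $G$, let $T(G)=\binom n2^{-1}\sum_jG(D_j)$. Its Hoeffding decomposition is
$$nT(G)=n\langle G,r\rangle+2L(G)+Z(G),\qquad L(G)=\sum_{i=1}^n\{G*f(X_i)-\langle G,r\rangle\},\tag{3.7}$$
where $Z(G)/n$ is the degenerate part. Put $G^{\rm in}=G1\{|x|\le n^{-2}\}$ and $G^{\rm out}=G-G^{\rm in}$.

We need one maximal inequality. For a pointwise measurable VC class of even functions $G$ with envelope $\bar G$,
$$E\sup_GZ(G)^2\le C\,E\bar G(X_1-X_2)^2,\tag{3.8}$$
where $C$ depends only on the VC index. See Chen and Kato (2020, Corollary 5.6); the method goes back to Nolan and Pollard (1987). The comparison of neighboring cells in the next proof is a device familiar from isotonic regression.

**Lemma 3.** *Assume* (3.4), *and let $K_0\in\mathcal U$ be nonrandom with $K_0(0+)\le C$. There are random variables $\xi,\zeta\ge0$ with $E\xi^2+E\zeta\le C\varepsilon$ such that, for all $K\in\mathcal U$,*
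$$|Z((K-K_0)^{\rm out})|\le\xi\|K-K_0\|+\zeta .$$

*Proof.* Put $m=n^{1/15}$ and $\ell(t)=\min\{t,(1+t)^2/m\}$. Define $t_0=0$, $t_1=n^{-2}$ and $t_{i+1}=t_i+\ell(t_i)$ for $i\ge1$. The cells $I_i=(t_i,t_{i+1}]$ satisfy $1\le|I_{i+1}|/|I_i|\le4$. Let $k$ be the first index with $t_{k+1}\ge n^2$. Since $\int_{I_i}dt/\ell(t)\ge\frac14$ for $i\ge1$,
$$k\le4\int_{n^{-2}}^{2n^2}\Big\{\frac1t+\frac m{(1+t)^2}\Big\}dt\le Cm .$$

We can write $Z(G)=\int_0^\infty G\,dW$, where $W$ is a random signed measure of total variation at most $4n$. Let $R_i=\sup_{t\in I_i}|W(t_i,t]|$. By (3.8) and (3.5),
$$ER_i^2\le CP(|X_1-X_2|\in I_i)\le C\sigma^2|I_i| .$$

Let $\Delta=K-K_0$. For $i\ge1$, let $v_i$ be the oscillation of $K_0$ on $I_i^+=I_{i-1}\cup I_i\cup I_{i+1}$. On $I_i$, the monotone function $K$ lies between its averages over $I_{i+1}$ and $I_{i-1}$. Consequently,
$$\sup_{I_i}|\Delta|\le v_i+2|I_i|^{-1/2}\|\Delta1_{I_i^+}\| .$$
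The variation of $\Delta$ on $I_i$ is at most the sum of the oscillations of $K$ and $K_0$ there, and hence at most $2v_i+2\sup_{I_i}|\Delta|$. Integration by parts gives
$$\Big|\int_{I_i}\Delta\,dW\Big|\le CR_i\big(v_i+|I_i|^{-1/2}\|\Delta1_{I_i^+}\|\big).$$
Beyond $n^2$ we have $|\Delta|\le1/(2n^2)$. Summing over the cells proves the inequality with
$$\xi^2=C\sum_{i=1}^kR_i^2/|I_i|,\qquad\zeta=C\sum_{i=1}^kv_iR_i+2/n .$$
Here $E\xi^2\le C\sigma^2m=C\varepsilon$. Since $|I_i|\le4(1+t_{i-1})^2/m$,
$$E\zeta\le C\sigma m^{-1/2}\int_{(0,\infty)}(1+t)\,|dK_0(t)|+2/n\le C\varepsilon .\qquad\square$$

**Lemma 4.** *Assume* (3.4).

(a) *There is a variable $\xi_0$ with $E\xi_0^2\le C\sigma^3$ such that $|L(G^{\rm in})|\le\xi_0\|G\|$ for all $G\in L_2$.*

(b) *There are variables $\xi,\zeta\ge0$ with $E\xi^2\le C\varepsilon$ and $E\zeta^2\le C\varepsilon^2$ such that, for all $K,K_0\in\mathcal U$,*
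$$|L(K-K_0)|\le\xi N(K-K_0)+\zeta\{Q(K)+Q(K_0)\}.$$

*Proof.* (a) We have $L(G)=\langle G,Y\rangle$, where $Y(x)=\sum_i\{f(X_i-x)-r(x)\}$. Take $\xi_0=\|Y^{\rm in}\|$. Then
$$E\xi_0^2\le n\int f(y)^2P(|X_1-y|\le n^{-2})\,dy\le\sqrt2\,\|f\|^3\le C\sigma^3 .$$

(b) Introduce the Hilbert norm
$$|G|_*^2=n\|G*f\|^2+n^{-3/5}\|G\|^2\le2N(G)^2 .$$
Write $f=f_1+f_2$, where $f_1$ carries the frequencies in $[-1,1]$. By (3.5), $\|f_1\|_\infty\le C\sigma^2$ and $\|f_2\|\le Cn^{-1/2}$. For $g=G*f$, Fourier inversion gives
$$\|g\|_\infty\le C(\|g\|+n^{-1/2}\|G\|)\le C\sigma^2|G|_* .$$
Hence
$$n\int g^2f\le n\|f_1\|_\infty\|g\|^2+n\|g\|_\infty\|g\|\,\|f_2\|\le C\sigma^2|G|_*^2 .$$
The formula for the fourth moment of an independent sum now yields
$$EL(G)^4\le C\sigma^4|G|_*^4.\tag{3.9}$$

Cover $(n^{-2},n^2]$ by $O(\log n)$ consecutive blocks $(A,2A]$, starting at $A=n^{-2}$. Divide each block into $q=\lceil n^{1/20}\rceil$ equal cells. Let $\Pi$ be the orthogonal projection, for $|\cdot|_*$, onto the span of those $u_a$ for which $a$ is an endpoint of a cell. Expanding in an orthonormal basis and using (3.9), we obtain
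$$|L(\Pi G)|\le\xi_1|G|_*\ \text{ for all }G,\qquad E\xi_1^2\le C\sigma^2q\log n\le C\varepsilon.\tag{3.10}$$
It remains to show that $|L((I-\Pi)K)|\le\zeta Q(K)$ for $K\in\mathcal U$.

Put $\kappa_A^2=n\int\min(1,A^4t^4)|\varphi_f|^2+1/A$. For $a,b\in[A,2A]$,
$$|\varphi_{u_a}(t)-\varphi_{u_b}(t)|\le C\frac{|a-b|}A\min(1,A^2t^2),\qquad\|u_a-u_b\|^2\le\frac{|a-b|}{2A^2}.$$
If $|a-b|=xA/q$ with $x\le1$, these bounds give $|u_a-u_b|_*^2\le C\kappa_A^2x/q^2$.

The process $V(a)=L((I-\Pi)u_a)$ is continuous and vanishes at the endpoints of the cells. Since $I-\Pi$ is a contraction, (3.9) gives
$$E\{V(a)-V(b)\}^4\le C(\sigma\kappa_A/q)^4x^2 .$$
By Kolmogorov's continuity criterion, the supremum of $V^4$ over one cell has expectation at most $C(\sigma\kappa_A/q)^4$. Therefore $\zeta_1=\max_A\sup_{a\in(A,2A]}|V(a)|/\kappa_A$ satisfies
$$E\zeta_1^4\le C\sigma^4q^{-3}\log n .$$

Let $K=\int u_a\,d\mu$ and $\mu_A=\mu(A,2A]$. The contributions of the blocks to $K$ are nonnegative, and so are their contributions to $1-\varphi_K$. Discarding cross products gives $\sum_A\mu_A^2\kappa_A^2\le CQ(K)^2$. By the Cauchy–Schwarz inequality, the blocks contribute at most $C\zeta_1(\log n)^{1/2}Q(K)$ to $|L((I-\Pi)K)|$.

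Let $K_1$ and $K_2$ be the parts of the mixture below and above the blocks. The first satisfies $K_1\le K$, is supported in $[-n^{-2},n^{-2}]$, and has mass at most $\sqrt2\|K\|/n$. So
$$|L(K_1)|\le\xi_0\|K\|,\qquad|K_1|_*\le Cn^{-3/10}\|K\| .$$
The second is bounded by $1/(2n^2)$, so $|L(K_2)|\le1/n$ and $|K_2|_*\le Cn^{-1/2}$. By (3.10) and $Q\ge1$, we may take
$$\zeta=C\{\zeta_1(\log n)^{1/2}+\xi_0+n^{-3/10}\xi_1+1/n\}.$$
Then $(E\zeta^2)^{1/2}\le Cn^{-11/80}(\log n)^{3/4}\le C\varepsilon$. □

From now on (3.4) is not assumed, except in the proof of Theorem 1. The following expansion is in the spirit of Hall, Sheather, Jones and Marron (1991), but it is applied to the gradient $\nabla_K$.

**Lemma 5.** *Let $g=g_n$ be densities converging in $L_1$ to a density $f$, with $\theta_4(g_n)$ bounded. Let $k=k_n$ be even densities on $[-1,1]$ with moments $\mu_2,\mu_4$, and let $h=h_n\to0$. Put $\theta_j=\theta_j(g)$ and*
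$$\Psi(y)=\frac1{2\pi h^4}\int\{1-\varphi_k(ht)\}(1-\cos hty)|\varphi_g(t)|^2dt .$$
*Then, uniformly for $|y|\le2$,*
$$\Psi(y)=\tfrac14\mu_2\theta_2y^2-\tfrac1{48}h^2\theta_3(\mu_4y^2+\mu_2y^4)+O(h^4).$$
*For large $n$, also $\Psi(y)\ge\mu_2\theta_2/2$ for all $|y|\ge2$.*

*Proof.* The first statement follows by expanding $\{1-\varphi_k(u)\}(1-\cos uy)$ in $u$. The remainder is $O(u^8)$ on the whole line.

For the second, note that $\varphi_g\to\varphi_f$ uniformly and $\theta_2(g)\to\theta_2(f)$. Choose $t_0$ so that the frequencies $|t|\le t_0$ carry more than three quarters of $\theta_2(f)$. The integrand of $\Psi$ is nonnegative, so
$$\Psi(y)\ge\{1-o(1)\}\frac{\mu_2}{2h^2}\Phi(hy),\qquad\Phi(x)=\frac1{2\pi}\int_{-t_0}^{t_0}t^2(1-\cos tx)|\varphi_g|^2dt .$$
For a small fixed $x_0$ and large $n$, we have $\Phi(x)\ge\theta_2x^2/3$ on $|x|\le x_0$. On $|x|\ge x_0$, the function $\Phi$ is bounded away from zero. This holds for $g=f$ by continuity and the Riemann–Lebesgue lemma, and then for $g_n$ by uniform convergence. □

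We next construct the densities for Theorem 2. Mixing over random signs is a standard device for quadratic functionals, as in Bickel and Ritov (1988). Here the signs are placed on disjoint frequency bands, so that the MISE of every kernel is exactly independent of them.

Let $\chi$ be an even, nonnegative, unimodal $C^\infty$ function supported in $[-\frac14,\frac14]$, with $\chi(0)=1$ and $\varphi_\chi\ge0$. A multiple of the convolution square of a smooth bump will do. Put $\psi(y)=\chi(y-\frac14)-\chi(y-\frac34)$. Let $m\sim n^{1/15}$ be a multiple of 4, and let $0<\delta<\frac14$. For $\omega\in\{0,1\}^{m/4}$, define
$$\gamma_\omega(x)=\delta\Big\{\chi(mx)+\frac1m\sum_{k=m/4}^{m/2-1}\omega_k\psi(m|x|-k)\Big\},\qquad K_\omega=(1-\alpha)k_0+\gamma_\omega .$$
Here $\alpha=\int\gamma_\omega=O(1/m)$ does not depend on $\omega$. The sum consists of at most $m$ signed translates of $\chi(m\,\cdot)$, so
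$$0\le\varphi_{\gamma_\omega}(t)\le2\delta m^{-1}\varphi_\chi(t/m).\tag{3.11}$$

Take $F$ as in Remark 2, put $R=F*F$, and define $\eta$ by $(1-\alpha)n\eta^5\theta_2(F)=15$. Thus $\eta\asymp m^{-3}$. For signs $s_j=\pm1$, set
$$\tau_j=\frac{\varphi_{\gamma_\omega}(j\eta)}{\pi R(0)},\qquad w(y)=1+\sqrt{\frac2n}\sum_{j\ge1}s_j\sqrt{\tau_j}\cos jy,\qquad f_{\omega,s}(x)=\eta F(\eta x)w(\eta x).$$
Let $\bar P_\omega$ be the law of the sample when the $s_j$ are independent fair signs.

**Lemma 6.** *For a small fixed $\delta$ and all large $n$, the functions $f_{\omega,s}$ belong to $\mathcal D$ and the following hold.*

(a) *For $f=f_{\omega,s}$ and all $K\in\mathcal D$, we have $\mathcal R_f(K)\ge c\|K-K_\omega\|^2-Cm^{-3}$.*

(b) *If $\omega$ and $\omega'$ differ in one coordinate, then $\bar P_\omega$ and $\bar P_{\omega'}$ are at total variation distance at most $\frac12$.*

*Proof.* By (3.11), $\tau_j\le Cm^{-1}(1+j/m^4)^{-6}$. Since $n\asymp m^{15}$,
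$$\|w-1\|_\infty\le Cm^{-4},\qquad\|w'\|_\infty\le C,\qquad\sum_j\tau_j\le Cm^3.\tag{3.12}$$
As $\varphi_F$ vanishes at the nonzero integers, $f=f_{\omega,s}$ is a bounded density. Since $k_0'\le-\frac38$ on $[\frac14,\frac12]$, we have $K_\omega\in\mathcal U$ for small $\delta$.

(a) Write $\gamma=\gamma_\omega$. The integer translates of $\varphi_F$ have disjoint supports. Hence
$$r(x)=\eta R(\eta x)\Big\{1+\frac1n\sum_j\tau_j\cos j\eta x\Big\}.$$
By Poisson summation, $nr(x)=n\eta R(\eta x)+q(x)$, where
$$q(x)=\frac{R(\eta x)}{R(0)}\Big\{\sum_{l\in\mathbb Z}\gamma(x+2\pi l/\eta)-\frac{\eta\alpha}{2\pi}\Big\}.$$
Thus $q=\gamma+O(\eta)$ on $[-3,3]$, while $\|q\|_\infty\le\delta+o(1)$ and $\|r\|_\infty=O(\eta)$. Let $\Psi$ be as in Lemma 5 with $g=F$, $k=K_\omega$ and $h=\eta$. For some constant $\lambda_0$, uniformly on the line,
$$\nabla_{K_\omega}=\lambda_0+n\eta^5\Psi+(K_\omega+K_\omega*q-q)+O(\eta).\tag{3.13}$$

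Because $k_0$ is Lipschitz and $\int\psi=0$, we have $k_0*\gamma=\alpha k_0+O(m^{-2})$. Also $\|\gamma*\gamma\|\le\|\gamma\|_1\|\gamma\|=O(m^{-3/2})$. So, in $L_2[-2,2]$, the term in parentheses in (3.13) equals
$$(1-\alpha^2)k_0+O(m^{-3/2})=k_0+O(m^{-3/2}).$$
The second moment of $K_\omega$ is $(1-\alpha)/5+O(m^{-2})$. By Lemma 5, $n\eta^5\Psi(x)=\frac34x^2+O(m^{-2})$ on $[-2,2]$. On this interval, therefore,
$$\nabla_{K_\omega}(x)=\lambda_0+\tfrac34+\tfrac34(x^2-1)_++e(x),\qquad\|e\|=O(m^{-3/2}).$$
For $|x|>2$, Lemma 5 gives $\nabla_{K_\omega}(x)\ge\lambda_0+\frac32-2\delta-o(1)>\lambda_0+\frac34$. Hence Lemma 1(b) applies, with $e=0$ outside $[-2,2]$.

Furthermore,
$$c\le\|K_\omega\|^2-\|f\|^2\le J(K_\omega)\le\|K_\omega\|^2+Cn\eta^5+4q(0)\le C .$$
Since $\mathcal R_f(K)\ge J(K)/J(K_\omega)-1$, part (a) follows from (3.3).

(b) The variables $\eta X_i/(2\pi)$ modulo 1 are sufficient. By Poisson summation, their density on $[0,1]$ is $w(2\pi\,\cdot)$.

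We use the theorem of Nussbaum (1996). For densities $v$ on $[0,1]$ that are uniformly bounded away from zero and lie in a fixed Hölder ball of exponent greater than $\frac12$, the Le Cam distance between an $n$-sample and the model
$$dY=\sqrt v\,dt+\tfrac12n^{-1/2}dW$$
tends to zero, where $W$ is Brownian motion. The theorem applies by (3.12).

Also by (3.12), $n\int_0^{2\pi}\{\sqrt w-(1+w)/2\}^2=O(m^{-5})$, so the drift may be linearized. Up to $o(1)$ in total variation, we may thus assume that the observations are independent $N(s_j\sqrt{\tau_j},1)$ variables.

After averaging over $s_j$, the $j$th observation has density $e^{-\tau_j/2}\cosh(y\sqrt{\tau_j})$ with respect to the standard normal law. Its score in $\tau_j$ is at most $(1+y^2)/2$ in absolute value. The Fisher information is therefore bounded for bounded $\tau_j$. By Parseval's identity, the squared Hellinger distance between the two product laws is at most
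$$C\sum_j(\tau_j-\tau_j')^2\le C\eta^{-1}\|\gamma_\omega-\gamma_{\omega'}\|^2\le C\eta^{-1}\delta^2m^{-3}\le C\delta^2 .$$
The last constant does not depend on $\delta$, so a small $\delta$ gives (b). □

For the last lemma, fix $f$ as in Theorem 3. Put $a=\{15/(n\theta_2(f))\}^{1/5}$ and $K_g=K[\theta_2(g),\theta_3(g)]$. Let $N_g$ denote the norm $N$ formed with $g$. The derivative of $h^{-1}k_0(x/h)$ with respect to $\log h$, at $h=a$, is
$$D(x)=\frac3{4a}\Big(\frac{3x^2}{a^2}-1\Big)1\{|x|\le a\}.$$
Any sequence $g_n\in H_n(f,A)$ converges to $f$ in $H^4$, since it is bounded in $H^s$ and converges in $L_1$.

**Lemma 7.** *The following hold uniformly over $g\in H_n(f,A)$, with either benchmark in Theorem 3.*

(a) *There is a function $p_g\ge0$ such that, uniformly over $K\in\mathcal D$,*
$$\mathcal R_g(K)=\{\tfrac43+o(1)\}\,a\,\{N_g(K-K_g)^2+2\langle p_g,K\rangle\}+o(1/n).$$

(b) *We have $aN_g(D)^2\to\frac32$. Suppose that $t_2=\theta_2(g)+O(n^{-1/2})$ and $t_3=\theta_3(g)+o(n^{-1/10})$, and put $u=-\frac15\log\{t_2/\theta_2(g)\}$. Then*
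$$N_g(K[t_2,t_3]-K_g-uD)=o((na)^{-1/2}),\qquad\mathcal R_g(K[t_2,t_3])=2u^2+o(1/n).$$

*Proof.* (a) Let $h$, $z$ and $b=z/60$ be the parameters of $K_g$. With $\Psi$ from Lemma 5 and some constant $\lambda_0$,
$$h\nabla_{K_g}(hy)=\lambda_0+k_b(y)+nh^5\Psi(y)-h\{K_g*r_g(hy)-K_g*r_g(0)\}.$$
The last term is $O(h^3)$ for $|y|\le2$, and $O(h)$ everywhere. The moments of $k_b$ are $\mu_2=\frac15-\frac8{35}b$ and $\mu_4=\frac3{35}+O(b)$. Also $nh^5\theta_2(g)=15(1+13z/84)+O(h^4)$. Substitution in Lemma 5 gives, for $|y|\le2$,
$$nh^5\Psi(y)=\tfrac34\{(1+6b)y^2-5by^4\}+O(h^4).$$
On this range, then,
$$h\nabla_{K_g}(hy)=\lambda_0+\tfrac34(1+b)+\tfrac34(y^2-1)_+\{1+b(1-5y^2)\}+O(h^3).\tag{3.14}$$
For $|y|>2$ the left side is at least $\lambda_0+\frac32-o(1)$. Thus Lemma 1(b) applies with $\|e\|^2=O(a^5)$. We take $p_g$ to be the corresponding function $p$.

By (3.3), the infimum of $J$ over $\mathcal U$ or over $\mathcal D$ is $J(K_g)+O(a^5)$. Moreover,
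$$J(K_g)\sim\frac3{5a}+\frac{na^4\theta_2(f)}{100}=\frac3{4a}.$$
Part (a) follows from the identity in (3.3), since $|\langle e,\Delta\rangle|\le C(a^{1/2}\|\Delta\|^2+a^{9/2})$ and $a^{11/2}=o(1/n)$.

(b) Direct integration gives $\|D\|^2=9/(10a)$, $\int D=0$ and $\int x^2D=2a^2/5$. Hence $n\|D*g\|^2\sim3/(5a)$, which proves the first claim.

Let $G$ be even, with integral zero and support in $[-2a,2a]$. Then $|\varphi_G(t)|\le Ct^2a^{5/2}\|G\|$, so $N_g(G)\le C\|G\|$. The logarithms of the bandwidths of $K[t_2,t_3]$ and $K_g$ differ by $u+o(n^{-1/2})$, and their values of $b$ differ by $o(n^{-1/2})$. The second claim follows, after rescaling by $a$, because the map $(h,b)\mapsto h^{-1}k_b(\cdot/h)$ is continuously differentiable into $L_2$.

Finally, $p_gK[t_2,t_3]$ is supported on a set of length $O(an^{-1/2})$. By (3.14), both factors are $O(n^{-1/2}/a)$ there. So $a\langle p_g,K[t_2,t_3]\rangle=O(n^{-3/2})$, and (a) gives the last claim. □

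**Proof of Theorem 1.** Assume (3.4). For $K\in\mathcal U$, put
$$d(K)=\mathcal R_f(K)^{1/2},\qquad\Delta=K-K^*,\qquad\Gamma=K*K-K^**K^*=\Delta*(K+K^*).$$
Call a random function of $K$ *controlled* if it is bounded above on $\mathcal U$ by $\xi d(K)+\zeta$, where $\xi,\zeta\ge0$ and $E\xi^2+E\zeta\le C\varepsilon$.

By (3.2), $N(\Delta)\le d(K)$ and $N(\Gamma)\le2d(K)$. By Lemma 2, $Q(K*K)\le2Q(K)\le C\{1+d(K)\}$, and both $K^*$ and $K^**K^*$ are bounded by $C$. Lemmas 3 and 4 then show that, for $G=\Delta$ and for $G=\Gamma$, the quantities $|Z(G^{\rm out})|$, $|L(G)|$ and $|L(G^{\rm in})|$ are controlled. So is $n|\langle G^{\rm in},r\rangle|$, which is at most $C\sigma^2\|G\|$. By (3.7),
$$n|T(G^{\rm out})-\langle G,r\rangle|\quad\text{is controlled for }G=\Delta,\Gamma.\tag{3.15}$$

It remains to deal with very close pairs. Let $\tilde T(G)=\binom n2^{-1}\sum_jG(D_j\vee D_2)$, and put
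$$A_1(K)=n\{\tilde T(\Delta)-\langle\Delta,r\rangle\},\qquad A_2(K)=n\{\langle\Gamma,r\rangle-T(\Gamma)\}.$$
Let $\nu$ be the number of $j$ with $D_j\le n^{-2}$, so that $E\nu\le C\sigma^2$. Since $\Gamma\ge-C$, we have $-nT(\Gamma^{\rm in})\le C\nu/n$. With (3.15), this shows that $A_2$ is controlled.

For $A_1$, monotonicity gives $K(x)\le C+\|\Delta\|x^{-1/2}$ for $x>0$. Replacing $D_1$ by $D_2$ cannot increase $nT(K)$, and it lowers $nT(K^*)$ by at most $C/n$. Hence
$$n\tilde T(\Delta)\le nT(\Delta^{\rm out})+\frac Cn\{1+\nu+S\|\Delta\|\},\qquad S=\sum_{j\le\nu}(D_j\vee D_2)^{-1/2}.$$
Let $\phi(x)=|x|^{-1/2}1\{|x|\le n^{-2}\}$. Then $S\le n1\{\nu\ge1\}+2\sum_{j\ge2}\phi(D_j)$. Since $\phi(D_j)^2\le\phi(D_1)\phi(D_j)$,
$$S^2\le2n^2\nu+16\sum_{j\ne l}\phi(D_j)\phi(D_l).$$
Two distinct pairs of observations are either disjoint or share one observation. By Young's inequality, the last sum has expectation at most
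$$n^4\langle\phi,r\rangle^2+n^3\int(\phi*f)^2f\le n^4\|\phi\|_1^2\|f\|^4+n^3\|\phi\|_{4/3}^2\|f\|^3\le Cn^2\sigma^2 .$$
Thus $E(S/n)^2\le C\sigma^2\le C\varepsilon$, and $A_1$ is controlled.

Now $n\mathrm{CV}(K)=\|K\|^2+(n-1)T(K*K)-2n\tilde T(K)$. Comparison with the definition of $J$ gives
$$d(K)^2=n\{\mathrm{CV}(K)-\mathrm{CV}(K^*)\}+2A_1(K)+(1-1/n)A_2(K).$$
At $K=\hat K$ the first term is nonpositive, so $d(\hat K)^2\le\xi d(\hat K)+\zeta$ with $E\xi^2+E\zeta\le C\varepsilon$. This implies $d(\hat K)^2\le\xi^2+2\zeta$, and the first inequality of the theorem follows.

For the second, $\|\hat f_K-f\|^2=\mathrm{CV}(K)+2\tilde T(K)-2\langle K,r\rangle-2L(K)/n+\|f\|^2$. Therefore
$$n\|\hat f_{\hat K}-f\|^2\le n\|\hat f_{K^*}-f\|^2+2A_1(\hat K)-2L(\hat K-K^*).$$
The first term on the right has expectation 1. The rest is a controlled function evaluated at $\hat K$. By the Cauchy–Schwarz inequality, its expectation is at most $C\varepsilon$. □

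**Proof of Theorem 2.** We use Assouad's argument. Given $\tilde K$, let $K_{\tilde\omega}$ be the nearest of the kernels $K_\omega$ in $L_2$. Then
$$\|\tilde K-K_\omega\|^2\ge\tfrac14\|K_{\tilde\omega}-K_\omega\|^2=\tfrac12\delta^2\|\psi\|^2m^{-3}\sum_k1\{\tilde\omega_k\ne\omega_k\}.$$
Draw $\omega$ and the signs uniformly. By Lemma 6(b), each of the $m/4$ coordinates is misidentified with probability at least $\frac14$. By Lemma 6(a), the Bayes risk is at least $cm^{-2}-Cm^{-3}$. Since $m\sim n^{1/15}$, the theorem follows. □

**Proof of Theorem 3.** (i) Let $\ell$ be a $C^\infty$ function of compact support, minus its mean under $f$. Put $g_t=f(1+t\ell/\sqrt n)$ for $|t|\le t_0$. These densities lie in $H_n(f,A)$ for large $n$, provided that $A^2\ge t_0^2\int\ell^2f$. Along this path $\theta_2$ and $\theta_3$ change by $O(n^{-1/2})$. With $u(g)=-\frac15\log\{\theta_2(g)/\theta_2(f)\}$, we have, uniformly in $t$,
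$$\sqrt n\,u(g_t)\to-\frac{2t}{5\theta_2(f)}\int f^{(4)}\ell f .$$

Let $\langle\cdot,\cdot\rangle_g$ be the inner product of $N_g$. Given a selector $\tilde K$, define the statistic
$$\tilde u=\langle\tilde K-K_f,D\rangle_f/N_f(D)^2 .$$
Take $g=g_t$ and $\Delta=\tilde K-K_g$. The function $\Delta$ has integral zero and is nonnegative off the support of $K_g$. So $\|\Delta\|_1\le Ca^{1/2}\|\Delta\|$. Since $|\varphi_D(x)|\le Ca^2x^2$ and $\|\varphi_g-\varphi_f\|_\infty=O(n^{-1/2})$, Fourier inversion gives
$$|\langle\Delta,D\rangle_g-\langle\Delta,D\rangle_f|\le n\|\Delta\|_1\|D*(r_g-r_f)\|_\infty\le Cn^{1/2}a^{5/2}\|\Delta\|\le C\|\Delta\| .$$
Both $N_g(D)$ and $N_f(D)$ are asymptotic to $\{3/(2a)\}^{1/2}$, which tends to infinity. The Cauchy–Schwarz inequality therefore yields
$$N_g(\Delta)\ge\{1-o(1)\}\,|\langle\Delta,D\rangle_f|/N_f(D).$$
By Lemma 7(b), applied at $f$, we have $\langle\Delta,D\rangle_f/N_f(D)^2=\tilde u-u(g)+o(n^{-1/2})$. Lemma 7(a) now gives
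$$n\mathcal R_g(\tilde K)\ge\{2-o(1)\}\,n\{\tilde u-u(g)\}^2-o(1),$$
with nonrandom remainders that are uniform in $\tilde K$ and $t$.

The family $g_t$ is locally asymptotically normal with information $\int\ell^2f$. Apply the local asymptotic minimax theorem [van der Vaart (1998), Theorem 8.11], letting $n\to\infty$ and then $t_0\to\infty$. The minimax value of $nE\{\tilde u-u(g_t)\}^2$ is in the limit at least
$$\frac{4\big(\int f^{(4)}\ell f\big)^2}{25\,\theta_2(f)^2\int\ell^2f}.$$
The permitted $\ell$ are dense among the centered functions in $L_2(f)$. So the supremum of this expression is $B^2(f)$, as in the calculation of Fan and Marron (1992).

(ii) Apply the Hoeffding decomposition to $\hat\theta_j$ under $g_n$. The degenerate part has variance $O(\Lambda^{4j+1}/n^2)$, and the bias is $O(\Lambda^{2j-2s})$. For $j=3$ the linear part has variance $O(\Lambda^4/n)$. Thus $\hat\theta_3-\theta_3(g_n)=o_P(n^{-1/10})$.

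For $j=2$, the bias and the degenerate part are $o_P(n^{-1/2})$, because $s>17/4$. The linear part is twice the centered sample mean of the Fourier truncation of $g_n^{(4)}$. That truncation converges to $f^{(4)}$ in $L_2$, and $g_n\to f$ uniformly. By the Lindeberg theorem,
$$\sqrt n\{\hat\theta_2-\theta_2(g_n)\}\to N\big(0,\,4\operatorname{Var}_ff^{(4)}(X_1)\big)$$
in law. Hence the variable $u$ in Lemma 7(b) satisfies $\sqrt n\,u\to N(0,B^2(f))$, which proves (ii).

(iii) Let $b\asymp n^{-2/5}$ be the shape parameter of $K_f$. By Lemma 7(a) and a change of scale, it suffices to show that
$$\inf_{h>0}\|h^{-1}K(\cdot/h)-k_b\|\ge cb$$
for small $b>0$. If $K$ is not a rescaling of $k_0$, its rescalings are at a positive distance from $k_0$, and the claim is immediate. Otherwise they form a $C^1$ curve through $k_0$, with tangent proportional to $(3y^2-1)1\{|y|\le1\}$. The function $(k_b-k_0)/b$ is a fixed quartic on $[-1,1]$ and is not a multiple of this tangent. The claim follows in this case too. □

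## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71** 353–360.

Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: Finite sample approximations to the U-process supremum with applications. *Probab. Theory Related Fields* **176** 1097–1163.

Chiu, S.-T. (1991). Bandwidth selection for kernel density estimation. *Ann. Statist.* **19** 1883–1905.

Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.

Dharmadhikari, S. and Joag-dev, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press, Boston.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* **14** 153–158.

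Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* **20** 2057–2070.

Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90** 149–173.

Hall, P., Sheather, S. J., Jones, M. C. and Marron, J. S. (1991). On optimal data-based bandwidth selection in kernel density estimation. *Biometrika* **78** 263–269.

Lerasle, M., Magalhães, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*. Birkhäuser. arXiv:1511.02112.

Nolan, D. and Pollard, D. (1987). U-processes: Rates of convergence. *Ann. Statist.* **15** 780–799.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* **12** 351–370.

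Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16** 260–280.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9** 65–78.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.
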